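# Estimating Sequences with Ellipsoidal Memory for Minimizing Convex Composite Functions at the Optimal Spectral Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated first-order methods minimize a strongly convex non-smooth composite function with a number of gradient evaluations proportional to $\sqrt{L/\mu}$. Existing guarantees for estimating sequences with memory improve the constant of proportionality. We show that memory can improve the order. Let $L^{(r)}$ be the smoothness constant that remains after the best $r$ directions have been removed. We construct estimating functions whose minimizers are ellipsoids, and from them a deterministic method for which $\sqrt{L/\mu}$ is replaced by $\min_r\big(r+\sqrt{L^{(r)}/\mu}\big)$. The method is given $\mu$, but neither $L$ nor the directions, and no second derivatives are assumed. Whenever the new quantity exceeds an absolute constant, the exponent of our rate is optimal up to an absolute factor. For elastic-net logistic regression with bounded data, the dependence on $\mu$ improves from $\mu^{-1/2}$ to $\mu^{-1/3}$ in any dimension.

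## I. Introduction

Many large-scale data processing problems ask for the minimizer of a smooth convex loss plus a simple non-smooth regularizer. Each gradient of the loss requires a pass over the data, so the number of gradients is the usual measure of cost. Suppose that the gradient is $L$-Lipschitz and the objective is $\mu$-strongly convex, and let $\kappa=L/\mu$. Estimating sequences [2] and their composite counterparts [3], [4] lead to methods that reach accuracy $\epsilon$ with $O(\sqrt\kappa\ln(1/\epsilon))$ gradients.

Dosti, Vorobyov and Charalambous [1] added a memory term to composite estimating sequences. Their main result [1, Theorem 4] states a bound that decays as $\exp(-k\sqrt{\sigma_k/L_k})$, where $L_k$ is a backtracking estimate of $L$ and $\mu\le\sigma_k\le2\mu$. Memory thus multiplies the exponent by at most $\sqrt2$. Florea [5] obtained other constant-factor gains for adaptive composite methods.

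The best possible constant is now known. The information-theoretic exact method (ITEM) [6] and its proximal extension Prox-ITEM [7] have the rate $(1-1/\sqrt\kappa)^{2k}$. This matches a lower bound in high dimension, even when proximal steps are free [7], [8]. Other recent methods keep the order $\sqrt\kappa$ without knowing the parameters [9], or gain a further constant asymptotically on twice continuously differentiable functions [10].

A larger gain requires a finer description of the loss than the single number $L$. In dimension $n$, cutting-plane methods allow $\sqrt\kappa$ to be replaced by $\min\{n,\sqrt\kappa\}$ [11], [12]. For an unconstrained quadratic, conjugate gradients remove $r$ large eigenvalues at the price of $r$ iterations [13]. The work closest to ours in its aim is [14], which exploits eigenvalue decay for quadratics and for functions with a Lipschitz Hessian. Quasi-Newton extragradient methods [15], [16] learn curvature from rejected steps; the gain in [15] also uses a Lipschitz Hessian and appears after order $n$ iterations. For a known low-dimensional block of variables, one can nest an accelerated method in a cutting-plane method, but the two costs then multiply [17]. The hybrid of [18] keeps the accelerated guarantee.

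We show that the two costs can be added, for every strongly convex composite problem and without knowing the block. Our contributions are the following.

- We introduce *ellipsoidal estimating functions*, which store past subgradients and are minimized jointly over a center and a shape.
- We derive a method whose backtracking step updates a matrix. Like the method of [1], it is given $\mu$ but not $L$.
- We prove the rate $\exp(-ck/N_*)$, where $c$ is an absolute constant and $N_*$ is of order $\min_r(r+\sqrt{L^{(r)}/\mu})$. Always $N_*\le\min\{n,\lceil\sqrt\kappa\rceil\}$, and $N_*$ can be exponentially smaller than both. The number of proximal steps stays within logarithmic factors of the classical one.
- We prove a matching lower bound on the exponent. When $L$ is known, a simple switching rule also retains the exact exponent of Prox-ITEM.

Section II fixes the setting and defines $N_*$. Section III builds the method, and Section IV gives its convergence rate and the lower bound. Section V evaluates the rate for two standard losses, and Section VI discusses limitations. The proofs are collected in the Appendix.

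## II. Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x).\tag{1}$$

Here $f$ is $\mu$-strongly convex with $\mu>0$ and has an $L$-Lipschitz gradient, and $g$ is proper, convex and lower semi-continuous. This is the setting of [1] once the regularization weight is absorbed in $g$ and the strong convexity is moved to $f$. A method may evaluate $F$, $\nabla f$ and

$$\operatorname{prox}_{hg}(x)=\arg\min_z\Big\{g(z)+\frac1{2h}\|z-x\|^2\Big\},\qquad h>0.$$

The minimizer is $x^*$, the optimal value is $F^*$, and $R=\|x_0-x^*\|$ for the starting point $x_0$. For a symmetric matrix $M\succ0$ we write $\|x\|_M^2=x^TMx$.

**Definition 1.** For a subspace $\mathcal W\subseteq\mathbb R^n$, let $L(\mathcal W)$ be the smallest $\lambda\ge0$ such that

$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac\lambda2\|h\|^2\qquad\text{for all }x\in\mathbb R^n,\ h\in\mathcal W.$$

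The *smoothness profile* of $f$ and its *effective dimension* are

$$L^{(r)}=\min_{\operatorname{codim}\mathcal W=r}L(\mathcal W)\quad(0\le r\le n),\qquad N_*=\min\{N\in\{1,\dots,n\}:L^{(N)}\le\mu N^2\}.\tag{2}$$

The first minimum is attained, because $L(\mathcal W)$ is a lower semi-continuous function of the orthogonal projector onto $\mathcal W$. We have $L\ge L^{(0)}\ge\dots\ge L^{(n-1)}\ge\mu$ and $L^{(n)}=0$. Hence $N_*\le\min\{n,\lceil\sqrt\kappa\rceil\}$, and $N_*$ is within a factor two of $\min_r(r+\sqrt{L^{(r)}/\mu})$.

Definition 1 places no restriction on $f$. For a quadratic, $L^{(r)}$ is the $(r+1)$th largest eigenvalue of the Hessian. In general, the profile controls differences of gradients as follows.

**Lemma 1.** *For $z\ne y$, let*

$$w(z,y)=\frac{\nabla f(z)-\nabla f(y)}{\sqrt{\langle\nabla f(z)-\nabla f(y),z-y\rangle}}.\tag{3}$$

*If $\Pi$ is the orthogonal projector onto $\mathcal W$, then $\|\Pi w(z,y)\|^2\le L(\mathcal W)$. In particular, $\|w(z,y)\|^2\le L$.*

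The proof is in the Appendix.

We use the following known result as a benchmark and to solve quadratic subproblems.

**Theorem 1** ([7, Theorem 2.1]). *Let $\kappa>1$, $A_0=0$ and $A_{k+1}=\big(\sqrt{1+A_k}+\sqrt{1+A_k/\kappa}\big)^2/(1-1/\kappa)^2$. Given $\mu$, $L$ and any $x_0$, Prox-ITEM uses $k$ gradients and $k$ proximal steps to return $z_k$ with $\|z_k-x^*\|^2\le R^2/(1+A_k/\kappa)$.*

Since $A_{k+1}\ge(1+A_k)/(1-1/\sqrt\kappa)^2$, this gives

$$\|z_k-x^*\|^2\le\kappa\,(1-1/\sqrt\kappa)^{2k}R^2.\tag{4}$$

## III. Proposed Method

A classical estimating function is a round parabola whose center indicates where to extrapolate. We minimize over a shape as well as a center.

**Definition 2.** Let $a_i$ be finitely many affine functions, called *cuts*, with gradients $\xi_i\ne0$. Fix an anchor $\bar x\in\mathbb R^n$, a level $\ell\in\mathbb R$ and a scale $\nu>0$, and put $\gamma=\mu/4$ and $\rho=\sqrt{\nu/\gamma}$. For $u\in\mathbb R^n$ and symmetric $X\succ0$, the *ellipsoidal estimating function* is

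$$\Phi(u,X)=P(u,X)+\frac{\|u-\bar x\|^2}{2\rho^2}+\psi(X),\tag{5}$$

where

$$P(u,X)=\frac1\nu\max\Big\{0,\ \max_i\big[a_i(u)+\rho\|X\xi_i\|-\ell\big]\Big\},\qquad\psi(X)=\frac12\operatorname{tr}(X^2-I)-\ln\det X.$$

If there are no cuts, then $P=0$.

All three terms are non-negative. The function $\Phi$ is strictly convex with compact sublevel sets, so it has a unique minimizer $(v,B)$. We denote its minimum by $\Phi^*$. Computing $(v,B)$ requires no access to $f$ or $g$.

The penalty $P(u,X)$ vanishes exactly when the ellipsoid $\{u+\rho Xe:\|e\|\le1\}$ lies in all the half-spaces $\{a_i\le\ell\}$. Thus (5) is a regularized form of the inscribed ellipsoid problem of Tarasov, Khachiyan and Erlikh [19]. The next lemma is the analogue of their volume reduction. The regularization will let us bound $\Phi^*$ independently of $n$.

**Lemma 2.** *Suppose that $P(v,B)=0$. Let $\Phi'$ be obtained from $\Phi$ by adding a cut $a$ with $a(v)\ge\ell$ and replacing $\ell$ by some $\ell'\le\ell$. If the penalty of $\Phi'$ vanishes at the minimizer of $\Phi'$, then $\Phi'^*\ge\Phi^*+1/12$.*

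The proof is in the Appendix.

We now produce such cuts. The method keeps a current point $x$, a real number $N\ge1$, a memory matrix $Q\succeq I$ and an estimate $\hat L>0$. The level, the extrapolated point and the metric are always

$$\ell=F(x)-3N\nu,\qquad y=x+\frac{v-x}N,\qquad M=\Big(\frac{Q^{-1}}{\gamma N^2}+\frac I{\hat L}\Big)^{-1}.\tag{6}$$

A *trial step* is an approximate proximal gradient step from $y$ in the metric $M$. It finds $z$ and $s\in\partial g(z)$ such that

$$\|\nabla f(y)+s+M(z-y)\|_{M^{-1}}\le\tfrac12\|z-y\|_M.\tag{7}$$

**Lemma 3.** *Let $\chi=1+\hat L/(\gamma N^2)$. Given $\nabla f(y)$, a pair satisfying (7) can be found with $1+\lceil\sqrt\chi\ln(5\chi^{3/2})\rceil$ ordinary proximal steps and no further access to $f$.*

The proof is in the Appendix.

The trial step yields the subgradient $\xi=\nabla f(z)+s\in\partial F(z)$. We accept it if

$$\|\xi\|_{M^{-1}}^2\le2\langle\xi,y-z\rangle.\tag{8}$$

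An accepted step with $F(z)\le F(x)-\nu$ is a *descent step*. The other two outcomes also make progress.

**Lemma 4.** *Suppose that (7) holds and $\xi\ne0$.*

1. *(Backtracking step.) If (8) fails, then $z\ne y$. With $w=w(z,y)$, the update*
$$Q\leftarrow Q+\frac{4ww^T}{\gamma N^2},\qquad\hat L\leftarrow\max\{\hat L,8\|w\|^2\}\tag{9}$$
*at least doubles $\hat L\det Q$.*

2. *(Null step.) If (8) holds and $F(z)>F(x)-\nu$, then the cut*
$$a(u)=F(z)+\langle\xi,u-z\rangle-2\rho\|\xi\|_{Q^{-1}}\tag{10}$$
*satisfies $a(v)\ge\ell$.*

The proof is in the Appendix.

When the penalty becomes positive at the minimizer, the method starts a new *phase* with a smaller scale and discounts its memory matrix. This gives Algorithm 1.

---

**Algorithm 1** Proposed Method

**Input:** $x_0\in\mathbb R^n$ and $\mu$. Put $\eta=1/2000$.

1. Set $x\leftarrow\operatorname{prox}_{g/\mu}(x_0-\nabla f(x_0)/\mu)$ and $\xi\leftarrow\mu(x_0-x)+\nabla f(x)-\nabla f(x_0)$. If $\xi=0$, return $x$.
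2. Set $\nu\leftarrow\|\xi\|^2/(2\mu)$, $\bar x\leftarrow x$, $N\leftarrow1$, $Q\leftarrow I$ and $\hat L\leftarrow\mu$. Start with no cuts.
3. For $k=1,2,\dots$:
   - (a) Compute the minimizer $(v,B)$ of $\Phi$.
   - (b) While $P(v,B)>0$, start a new phase: set $\nu\leftarrow\nu/4$, $Q\leftarrow(Q+3I)/4$, $\bar x\leftarrow x$, $N\leftarrow1$, and recompute $(v,B)$.
   - (c) Find $(z,s)$ satisfying (7) by Lemma 3, and set $\xi\leftarrow\nabla f(z)+s$. If $\xi=0$, return $z$.
   - (d) If (8) fails, apply (9) and set $N\leftarrow N+1$.
   - (e) Otherwise, if $F(z)\le F(x)-\nu$, set $x\leftarrow z$ and $N\leftarrow N+\eta$.
   - (f) Otherwise, store the cut (10) and set $N\leftarrow N+\eta$.
   - (g) Set $x_k\leftarrow x$.

---

A stored cut is never changed. A returned point equals $x^*$, and we then set all remaining $x_k$ equal to it. The initialization and each iteration use two gradients and at most one value of $F$.

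In [1], the memory adds a scalar of size at most $\mu$ to the curvature of the estimating function. Here a rejected step adds curvature along the direction that caused the rejection, and the ellipsoid locates the minimizer along such directions.

Several ingredients are borrowed. The interplay of a descent step with an auxiliary center follows accelerated level methods [20] and linear coupling [21]. The test (8) is a relative error condition as in [22]. Learning a matrix from rejected steps appears in [15], and counting rank-one updates by a determinant is standard in online learning [23]. Taking several cheap steps per gradient is the idea of sliding [24]. What is new is the margin $2\rho\|\xi\|_{Q^{-1}}$ in (10), which ties the learned metric to the ellipsoid, and the joint schedule of $N$, $Q$ and $\nu$.

## IV. Convergence Analysis

We first show that the memory has effective rank $O(N_*)$, however many steps are rejected. Put $\Lambda=7+\log_2\kappa$.

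**Lemma 5.** *At all times in Algorithm 1,*

$$\operatorname{tr}(I-Q^{-1})\le17N_*,\qquad\log_2\det Q\le17N_*\Lambda,\qquad\hat L\le8L.\tag{11}$$

*If $J$ phase changes and $T_b$ backtracking steps have been made, then*

$$T_b+J+1\le35N_*(J+\Lambda).\tag{12}$$

The proof is in the Appendix.

Let $G=(F(\bar x)-F^*)/\nu$, which is constant during a phase. Within a phase, cuts are only added and the level only decreases, so $\Phi^*$ does not decrease. The next lemma bounds $\Phi^*$ and describes a phase change.

**Lemma 6.** *At all times,*

$$0\le\Phi^*\le3N+G/4+\tfrac12\ln\det Q.\tag{13}$$

*At a phase change, let unprimed and primed symbols denote the values just before and just after it, and let $d=\operatorname{tr}(I-B^2)$. Then $d\ge0$ and*

$$G'/4+d\le3N+34N_*+G/8,\tag{14}$$

$$\Phi'^*\ge\Phi^*-6N-d-2G.\tag{15}$$

*Moreover, the loop in step 3(b) terminates.*

The proof is in the Appendix.

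Together with Lemma 2, these estimates give our main result.

**Theorem 2.** *There are absolute constants $C,c>0$ such that, for every problem (1) and every $x_0$, Algorithm 1 satisfies*

$$F(x_k)-F^*\le C\kappa^6L\|x_0-x^*\|^2\exp\Big(-\frac{ck}{N_*}\Big),\qquad k\ge1.\tag{16}$$

*With $\Lambda_\epsilon=\ln(2\kappa+LR^2/\epsilon)$, it reaches $F(x_k)-F^*\le\epsilon$ using*

1. *$O(N_*\Lambda_\epsilon)$ evaluations of $\nabla f$ and $F$, and*
2. *$O(\sqrt\kappa\,\ln^2(2\kappa)\,\Lambda_\epsilon)$ proximal steps.*

The proof is in the Appendix.

Taking $r=0$ in $\min_r(r+\sqrt{L^{(r)}/\mu})$ recovers the order $\sqrt\kappa$ of [1] and [7]. Taking $r=n$ recovers the order of cutting-plane methods. Theorem 2 holds for all intermediate $r$ at once. By contrast, Prox-ITEM meets its worst-case bound with equality even on one-dimensional quadratics [7, Remark 2.2].

Our constant $c$ is small, so (16) is weaker than (4) when $N_*$ is comparable to $\sqrt\kappa$. If $L$ is known, as it is for Prox-ITEM, this loss in the exponent can be avoided.

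**Corollary 1.** *Let $\mu$ and $L$ be known, with $\kappa\ge4$. There is a method that, for any budget of $K\ge4$ gradients, returns $\hat x$ with*

$$F(\hat x)-F^*\le4^5C\kappa^8LR^2\,\min\Big\{\Big(1-\frac1{\sqrt\kappa}\Big)^{2K},\ \exp\Big(-\frac{cK}{2N_*}\Big)\Big\}.$$

The proof is in the Appendix.

Finally, $N_*$ is the correct measure of difficulty. The construction is a multiscale version of the smoothed resisting oracle of [11], [25].

**Theorem 3.** *Let $\lambda_0\ge\dots\ge\lambda_{n-1}\ge\mu$ and $\lambda_n=0$. Suppose that $N_\lambda=\min\{N\ge1:\lambda_N\le\mu N^2\}$ is at least $21$. For every deterministic method that makes $k$ queries to $(f,\nabla f)$, there is a problem (1) with $g=0$, $R>0$ and $L^{(r)}\le\lambda_r$ for all $r$, on which its output $\hat x$ satisfies*

$$F(\hat x)-F^*\ge\frac{\mu R^2}4\exp\Big(-\frac{200k}{N_\lambda}\Big).$$

The proof is in the Appendix.

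Consequently, for $\epsilon\le\mu^2R^2/\lambda_0$, the deterministic gradient complexity of the composite problems with profile at most $(\lambda_r)$ is $\Theta\big(N_\lambda\ln(\mu R^2/\epsilon)\big)$. Algorithm 1 attains it for all these profiles simultaneously.

## V. Examples

We evaluate the rate for the two models studied in [1], with $g(x)=\tau_2\|x\|_1$ and $\mu=\tau_1$. These are consequences of Theorem 2; we report no experiments.

### A. Quadratic Loss

Let $f(x)=\frac12\|Ax-b\|^2+\frac{\tau_1}2\|x\|^2$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $A^TA$. Then $L^{(r)}=\tau_1+\sigma_{r+1}$ for $r<n$. If $\sigma_i\le\sigma_1i^{-p}$ with $p>0$, then $N_*=O(\kappa^{1/(p+2)})$. If $\sigma_i\le\sigma_12^{1-i}$, then $N_*=O(\ln(2\kappa))$. Thus spectral decay reduces the number of gradients even in the presence of the non-smooth term.

### B. Logistic Loss

Let $f(x)=\frac1m\sum_{i=1}^m\phi_i(\langle h_i,x\rangle)+\frac{\tau_1}2\|x\|^2$, where $\|h_i\|\le1$ and each $\phi_i$ is convex with a $\beta$-Lipschitz derivative. The logistic loss has $\beta=1/4$. The Huber and squared hinge losses, which are not twice differentiable, are also covered.

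The matrix $\frac1m\sum_ih_ih_i^T$ has trace at most one. Removing its top $r$ eigenvectors gives $L^{(r)}\le\tau_1+\beta/(r+1)$. Since $(N^2-1)(N+1)\ge N^3$ for $N\ge2$,

$$N_*\le\max\big\{2,\lceil(\beta/\tau_1)^{1/3}\rceil\big\}$$

for all $m$ and $n$. Under the same hypotheses, the guarantees of [1] and [7] scale as $(\beta/\tau_1)^{1/2}$.

## VI. Conclusion and Discussion

Ellipsoidal memory replaces the factor $\sqrt{L/\mu}$ in the gradient complexity of strongly convex composite minimization by the effective dimension $N_*$. This needs no additional assumption on the objective, and the resulting exponent is optimal up to an absolute factor.

The result concerns oracle complexity. Algorithm 1 stores all cuts and an $n\times n$ matrix, and we assume that the convex problem (5) is solved exactly. The proof gives only $c=1/70000$, so it certifies a gain only when $\sqrt\kappa/N_*$ is very large. Because of its prefactor, (16) is also uninformative during the first order $N_*\ln\kappa$ iterations. Cheaper updates of the ellipsoid and better constants are natural next steps. We leave open whether the numbers of gradients and of proximal steps can both be $O(N_*\Lambda_\epsilon)$.

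## Appendix

### Proof of Lemma 1

Assume $\mathcal W\ne\{0\}$, and put $\lambda=L(\mathcal W)>0$ and $\Delta=\nabla f(z)-\nabla f(y)$. The function $\phi=f-\langle\nabla f(y),\cdot\rangle$ is minimized at $y$, and $\nabla\phi(z)=\Delta$. Hence

$$\phi(y)\le\phi(z-\Pi\Delta/\lambda)\le\phi(z)-\|\Pi\Delta\|^2/(2\lambda).$$

Adding the same inequality with $y$ and $z$ exchanged gives $\|\Pi\Delta\|^2\le\lambda\langle\Delta,z-y\rangle$. ∎

### Proof of Lemma 2

We first record the optimality conditions of (5), which hold for any value of $P(v,B)$. There are multipliers $p_i\ge0$ with $\sum_ip_i\le1$, with equality if $P(v,B)>0$, such that

$$p_i>0\ \Longrightarrow\ a_i(v)+\rho\|B\xi_i\|-\ell=\nu P(v,B),\tag{17}$$

$$\frac1\nu\sum_ip_i\xi_i=\frac{\bar x-v}{\rho^2},\qquad\frac\rho\nu\sum_ip_i\frac{\xi_i\xi_i^T}{\|B\xi_i\|}=B^{-2}-I.\tag{18}$$

To obtain the last identity, let $Z$ be the difference of its two sides. Stationarity in the symmetric variable $X$ reads $BZ+ZB=0$, which forces $Z=0$ because $B\succ0$. In particular, $B\preceq I$.

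Put $e_i=B\xi_i/\|B\xi_i\|$ and $\omega_i=\rho p_i\|B\xi_i\|/\nu$. Then (18) becomes

$$\sum_i\omega_ie_i=B(\bar x-v)/\rho,\qquad\sum_i\omega_ie_ie_i^T=I-B^2.\tag{19}$$

Let $(v',B')$ minimize $\Phi'$, and define

$$b=B^{-1}(v'-v)/\rho,\qquad Y=(B^{-1}B'^2B^{-1})^{1/2},\qquad E=Y-I.$$

Thus $\|B'\xi\|=\|YB\xi\|$ for every $\xi$.

If $p_i>0$, then $a_i(v')+\rho\|B'\xi_i\|\le\ell=a_i(v)+\rho\|B\xi_i\|$. Dividing by $\rho\|B\xi_i\|$ gives $\langle e_i,b\rangle+\|Ye_i\|\le1$. Since $\|Ye_i\|\ge1+e_i^TEe_i$,

$$\delta_i:=-\langle e_i,b\rangle-e_i^TEe_i\ge0.$$

Put $\delta=\sum_i\omega_i\delta_i$ and $t=(\|Bb\|^2+\|E\|_F^2)^{1/2}$. Both penalties vanish, so (19) gives

$$\begin{aligned}\Phi'^*-\Phi^*&=\tfrac12\|Bb\|^2-\sum_i\omega_i\langle e_i,b\rangle+\operatorname{tr}(EB^2)+\tfrac12\operatorname{tr}(E^2B^2)-\ln\det Y\\&\ge\tfrac12\|Bb\|^2+\delta+\operatorname{tr}E-\ln\det(I+E).\end{aligned}$$

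Suppose that $\Phi'^*-\Phi^*<1/12$. Every eigenvalue $\lambda$ of $E$ then satisfies $\lambda-\ln(1+\lambda)<1/12<1/2-\ln(3/2)$. Hence $\lambda<1/2$, and so $\lambda-\ln(1+\lambda)\ge\lambda^2/3$. It follows that

$$\delta+t^2/3<1/12,\qquad\text{and in particular}\quad t<1/2.\tag{20}$$

By (19), $\|b\|^2=\|Bb\|^2+\sum_i\omega_i\langle e_i,b\rangle^2$ and $\sum_i\omega_i(e_i^TEe_i)^2\le\operatorname{tr}(E^2(I-B^2))\le\|E\|_F^2$. The Cauchy–Schwarz inequality therefore yields

$$\|b\|^2=\Big[\|Bb\|^2-\sum_i\omega_i\langle e_i,b\rangle e_i^TEe_i\Big]-\sum_i\omega_i\langle e_i,b\rangle\delta_i\le\|b\|\,t+\|b\|\,\delta.$$

Thus $\|b\|\le t+\delta$.

Finally, let $\xi$ be the gradient of the new cut and $e=B\xi/\|B\xi\|$. From $a(v')+\rho\|B'\xi\|\le\ell\le a(v)$ we get $\|Ye\|\le-\langle e,b\rangle\le\|b\|$. Using (20),

$$1\le\|b\|+\|E\|_F\le2t+\delta<2t+\frac1{12}-\frac{t^2}3\le1,$$

a contradiction. ∎

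### Proof of Lemma 3

With $\alpha=\hat L/\chi$, we have $\alpha I\preceq M\preceq\hat LI$. Let $\bar z$ minimize $\langle\nabla f(y),u\rangle+\frac12\|u-y\|_M^2+g(u)$ over $u$. Apply Prox-ITEM to this problem, starting at $y$. By (4), after $\lceil\sqrt\chi\ln(5\chi^{3/2})\rceil$ steps it returns $u$ with $\|u-\bar z\|\le\|y-\bar z\|/(5\chi)$. Set

$$z=\operatorname{prox}_{g/\hat L}\big(u-(\nabla f(y)+M(u-y))/\hat L\big),\qquad s=\hat L(u-z)-\nabla f(y)-M(u-y).$$

Then $s\in\partial g(z)$. The map $u\mapsto z$ is non-expansive and fixes $\bar z$, so $\|z-\bar z\|\le\|u-\bar z\|$.

The vector on the left of (7) equals $(\hat LI-M)(u-z)$. Its $M^{-1}$-norm is at most $2\hat L\|u-\bar z\|/\sqrt\alpha\le\frac25\sqrt\alpha\,\|y-\bar z\|$. On the other hand, $\|z-y\|_M\ge\frac45\sqrt\alpha\,\|y-\bar z\|$. ∎

### Proof of Lemma 4

1) Put $h=z-y$ and $\Delta=\nabla f(z)-\nabla f(y)$. If $h=0$, then (7) gives $\xi=0$, so $h\ne0$. The failure of (8) is equivalent to $\|\xi+Mh\|_{M^{-1}}>\|h\|_M$. With (7), this gives $\|\Delta\|_{M^{-1}}>\frac12\|h\|_M$. Hence

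$$\frac{w^TQ^{-1}w}{\gamma N^2}+\frac{\|w\|^2}{\hat L}=\frac{\|\Delta\|_{M^{-1}}^2}{\langle\Delta,h\rangle}\ge\frac{\|\Delta\|_{M^{-1}}}{\|h\|_M}>\frac12.$$

One of the two terms on the left exceeds $1/4$. If it is the first, then (9) multiplies $\det Q$ by $1+4w^TQ^{-1}w/(\gamma N^2)>2$. If it is the second, then (9) more than doubles $\hat L$. Neither factor decreases.

2) Let $l(u)=F(z)+\langle\xi,u-z\rangle$. By convexity, $l(x)\le F(x)$. By (8) and (6),

$$l(y)\ge F(z)+\tfrac12\|\xi\|_{M^{-1}}^2\ge F(x)-\nu+\frac{\|\xi\|_{Q^{-1}}^2}{2\gamma N^2}.$$

Since $v=Ny-(N-1)x$ and $N\ge1$,

$$l(v)\ge F(x)-N\nu+\frac{\|\xi\|_{Q^{-1}}^2}{2\gamma N}=\ell+2N\nu+\frac{\|\xi\|_{Q^{-1}}^2}{2\gamma N}\ge\ell+2\rho\|\xi\|_{Q^{-1}}.$$

The last step is the inequality between the arithmetic and geometric means. ∎

### Proof of Lemma 5

Choose $\mathcal W$ of codimension $N_*$ with $L(\mathcal W)\le\mu N_*^2$, and let $\Pi$ be its projector.

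A phase change divides $Q-I$ by four. Hence $Q-I=\sum hh^T$, with one vector $h$ for each past backtracking step. Consider the $t$th such step of the phase that lies $i\ge0$ phase changes in the past. It was made with $N\ge t$, and its vector is $h=4\cdot2^{-i}w/(\sqrt\mu N)$. By Lemma 1,

$$\|\Pi h\|\le4\cdot2^{-i}N_*/t,\qquad\|h\|^2\le16\cdot4^{-i}\kappa/t^2.$$

Let $\mathcal W'$ consist of the vectors of $\mathcal W$ that are orthogonal to every $h$ with $\|\Pi h\|>1$. Bound the trace of $I-Q^{-1}$ on $\mathcal W'$ using $I-Q^{-1}\preceq Q-I$, and on its complement using $I-Q^{-1}\preceq I$. This gives

$$\operatorname{tr}(I-Q^{-1})\le N_*+\sum_h\min\{1,\|\Pi h\|^2\}\le N_*+\sum_{i\ge0}8\cdot2^{-i}N_*=17N_*.$$

Here we used $\sum_{t\ge1}\min\{1,\alpha^2/t^2\}\le\int_0^\infty\min\{1,\alpha^2/t^2\}\,dt=2\alpha$.

Every eigenvalue $\lambda$ of $Q$ satisfies $1\le\lambda\le1+16\kappa\cdot\frac43\cdot\frac{\pi^2}6\le37\kappa$. Therefore

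$$\ln\lambda\le(1-1/\lambda)(1+\ln\lambda)\le(1-1/\lambda)\ln(128\kappa).$$

Summing over the eigenvalues gives the second bound in (11). The third follows from Lemma 1.

A phase change multiplies an eigenvalue $\lambda$ by $1-\frac34(1-1/\lambda)$. By convexity, $-\log_2(1-3\alpha/4)\le2\alpha$ for $\alpha\in[0,1]$. So a phase change lowers $\log_2\det Q$ by at most $34N_*$.

The quantity $\log_2(\hat L\det Q/\mu)$ starts at zero and, by Lemma 4, gains at least one per backtracking step. Hence $T_b\le34N_*J+17N_*\Lambda+\log_2(8\kappa)$, which implies (12). ∎

### Proof of Lemma 6

The matrix $Q/\nu$ never decreases, so $\rho^2Q^{-1}$ never increases. By (10) and convexity, every stored cut therefore satisfies, with the current $\rho$ and $Q$,

$$a_i(x^*)+2\rho\|Q^{-1/2}\xi_i\|\le F^*.\tag{21}$$

Also $F(x)\le F(\bar x)$, so strong convexity and $\gamma=\mu/4$ give

$$\|\bar x-x^*\|^2\le G\rho^2/2,\qquad\|x-x^*\|^2\le G\rho^2/2.\tag{22}$$

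Evaluate $\Phi$ at $(x^*,Q^{-1/2})$. Its three terms are at most $3N$, $G/4$ and $\frac12\ln\det Q$, which proves (13).

Now consider a phase change, so that $\pi:=P(v,B)>0$ and $\sum_ip_i=1$. Since $B\preceq I$, we have $d\ge0$. Average the cuts with the weights $p_i$, and use (17), (18) and $\|X\xi_i\|\ge\langle X\xi_i,B\xi_i\rangle/\|B\xi_i\|$. For all $u$ and all $X\succ0$, this gives

$$\frac{\max_i[a_i(u)+\rho\|X\xi_i\|]-\ell}\nu\ge\pi+\frac{\langle v-\bar x,v-u\rangle}{\rho^2}+\operatorname{tr}\big((X-B)(B^{-1}-B)\big).\tag{23}$$

Take $u=x^*$ and $X=2Q^{-1/2}$. By (21), the left side is at most $(F^*-\ell)/\nu=3N-G'/4$. By (22), the second term on the right is at least $-\|\bar x-x^*\|^2/(4\rho^2)\ge-G/8$. Since $Q^{-1/2}\succeq Q^{-1}$ and $B^{-1}-B\succeq I-B^2\succeq0$, the trace is at least

$$2\operatorname{tr}\big(Q^{-1}(I-B^2)\big)-d\ge d-2\operatorname{tr}(I-Q^{-1})\ge d-34N_*.$$

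This proves (14).

After the change, $\nu'=\nu/4$, $\rho'=\rho/2$, the anchor is $x$, and $\ell'\le\ell+3N\nu$. Use $4\max\{0,\alpha\}\ge2\alpha$ and apply (23) with $X/2$ in place of $X$:

$$P'(u,X)\ge2\pi-6N+\frac{2\langle v-\bar x,v-u\rangle}{\rho^2}+\operatorname{tr}\big((X-2B)(B^{-1}-B)\big).$$

Convexity of $\psi$ gives $\psi(X)\ge\psi(B)-\operatorname{tr}((X-B)(B^{-1}-B))$. The quadratic term of $\Phi'$ is $2\|u-x\|^2/\rho^2$, and minimization over $u$ shows that

$$2\|u-x\|^2+2\langle v-\bar x,v-u\rangle\ge\tfrac12\|v-\bar x\|^2+\|v-x\|^2-\|x-\bar x\|^2.$$

Combining these three bounds gives $\Phi'^*\ge\Phi^*-6N-d-\|x-\bar x\|^2/\rho^2$. By (22), $\|x-\bar x\|^2\le2G\rho^2$, which proves (15).

Suppose that the loop in step 3(b) never ends. Then $N=1$ after its first pass, so $G$ stays bounded by (14), while $\nu\to0$. Hence $x=\bar x=x^*$. By (21), each of the finitely many cuts has $a_i(x^*)<F^*$. For small $\nu$ we thus get $\Phi(x^*,I)=0$, so $P(v,B)=0$, a contradiction. ∎

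### Proof of Theorem 2

Consider any moment at which $k$ iterations are complete and $J$ phase changes have been made. Number the phases $0,\dots,J$. Let $G_j$ be the value of $G$ in phase $j$, and let $N_j$ be the latest value of $N$ in that phase. For $j<J$, let $d_j$ be the value of $d$ at its end. Put

$$t=J+\Lambda,\qquad S=35N_*t+\eta k.$$

By (12), $\sum_{j\le J}N_j\le J+1+T_b+\eta k\le S$.

In step 1, $\xi\in\partial F(x)$, so strong convexity gives $G_0\le1$. Summing (14) therefore yields

$$\frac18\sum_{j\le J}G_j+\sum_{j<J}d_j\le3S+34N_*J+\frac14\le4S.\tag{24}$$

*Number of iterations.* A descent step lowers $F(x)$ by at least $\nu$, so phase $j$ has at most $G_j$ of them. By (24), there are at most $32S$ in total.

Let $T_n$ be the number of null steps. By Lemmas 2 and 4, each of them raises $\Phi^*$ by at least $1/12$, except possibly the last one in each phase. Initially $\Phi^*=0$. Hence (13), (15), (11) and (24) give

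$$\begin{aligned}\frac{T_n-J-1}{12}&\le3N_J+\frac{G_J}4+\frac12\ln\det Q+\sum_{j<J}(6N_j+d_j+2G_j)\\&\le6S+64S+\frac S4.\end{aligned}$$

Adding the three kinds of steps, we obtain

$$k\le(T_b+J+1)+32S+843S\le876S=876\cdot35N_*t+0.438k.$$

It follows that

$$k\le70000N_*t,\qquad S\le70N_*t.\tag{25}$$

*Accuracy.* The map $u\mapsto\nabla f(u)-\mu u$ is $(L-\mu)$-Lipschitz. In step 1 we therefore have $\|x-x^*\|\le(\kappa-1)R$ and $\|\xi\|\le L\|x-x_0\|\le L\kappa R$. So the initial scale is $\nu_0\le\mu\kappa^4R^2/2$.

By (24) and (25), $G_J\le32S\le2240N_*t$. Use also $4^{-J}=2^{14}\kappa^24^{-t}$, $t4^{-t}\le e^{-t}$ and $N_*\le2\sqrt\kappa$. This gives

$$F(x)-F^*\le F(\bar x)-F^*=G_J4^{-J}\nu_0\le\Omega e^{-t},\qquad\Omega:=C\kappa^6LR^2,\tag{26}$$

with $C=2240\cdot2^{14}$. Together with (25), this proves (16) with $c=1/70000$.

*Oracle calls.* As long as $F(x)-F^*>\epsilon$, (26) gives $t=O(\Lambda_\epsilon)$. By (25), accuracy $\epsilon$ is thus reached within $O(N_*\Lambda_\epsilon)$ iterations and $O(\Lambda_\epsilon)$ phases. This proves the first count.

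The $i$th iteration of a phase has $N\ge\max\{1,\eta i\}$ and $\chi\le1+32\kappa/N^2$. By Lemma 3, it uses $O((1+\sqrt\kappa/i)\ln(2\kappa))$ proximal steps. For a phase with $k_j$ iterations,

$$\sum_{i\le k_j}\frac1i\le1+\ln\sqrt\kappa+\frac{k_j}{\sqrt\kappa}.$$

That phase therefore uses $O(k_j\ln(2\kappa)+\sqrt\kappa\ln^2(2\kappa))$ proximal steps. Summing over the phases and using $N_*\le2\sqrt\kappa$ proves the second count. ∎

### Proof of Corollary 1

Let $\omega=-2\ln(1-1/\sqrt\kappa)$ and $\omega'=\max\{\omega,c/(2N_*)\}$, so that $\omega'\le\ln4$. Run Algorithm 1, and stop after the first iteration $k$ at which $2k+3\ge K$ or $2k\omega>t$, where $t=J+\Lambda$. This uses $2k+2\le K$ gradients.

The run did not stop earlier and $t$ never decreases, so $t\ge2(k-1)\omega$. By (25), also $t\ge ck/N_*$. Hence (26) gives

$$F(x_k)-F^*\le\Omega e^{-2(k-1)\omega'}.$$

If $2k+3\ge K$, return $x_k$.

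Otherwise $2k\omega>t\ge ck/N_*$, so $\omega'=\omega$. Run $K-2k-3$ steps of Prox-ITEM from $x_k$ to obtain $z$, and return $\hat x=\operatorname{prox}_{g/L}(z-\nabla f(z)/L)$. We have $F(\hat x)-F^*\le\frac L2\|z-x^*\|^2$ by [4, Lemma 2.3]. Then (4) and strong convexity give

$$F(\hat x)-F^*\le\kappa^2e^{-\omega(K-2k-3)}\big(F(x_k)-F^*\big).$$

In both cases the error is at most $\kappa^2\Omega e^{-\omega'(K-5)}\le4^5\kappa^2\Omega e^{-\omega'K}$. ∎

### Proof of Theorem 3

Let $m=\lfloor(N_\lambda-1)/10\rfloor$. Then $m\ge2$, $m\ge N_\lambda/20$, and $\lambda_r\ge100\mu m^2$ for $r<m$.

It suffices to construct the instance on $\mathbb R^m$, with $x_0=0$ and condition number at most $100m^2$. Indeed, rescale its values so that its strong convexity parameter is $\mu$, and add $\frac\mu2\|\cdot\|^2$ in the other coordinates. The result has $L^{(r)}\le100\mu m^2$ for $r<m$ and $L^{(r)}\le\mu$ for $r\ge m$.

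*The family of functions.* Treat the output as query $k+1$. Group the queries into rounds $0,\dots,J-1$ of length $m$, where $J=\lfloor k/m\rfloor+1$. Round $j$ will determine signs $s_j\in\{\pm1\}^m$ and a permutation $\pi_j$ that ranks the coordinates.

Put $r_j=128^{-j}$, $c_0=0$, $b_0=0$, and

$$c_{j+1}=c_j-r_js_j,\qquad b_{j+1}=b_j-\frac{r_j^2}2,$$

$$u_j(x)=\frac{x-c_j}{r_j},\qquad q_j(x)=b_j+\frac{\|x-c_j\|^2}{4m}.$$

Direct expansion gives

$$q_{j+1}-q_j=r_j^2\Big(\frac{\langle s_j,u_j\rangle}{2m}-\frac14\Big).\tag{27}$$

Let $H_J=0$, and for $j<J$ let

$$H_j(u)=\max\Big\{2\|u\|_\infty-4,\ \max_i\Big(s_{j,i}u_i-\frac{\pi_j(i)}{8m}\Big)\Big\}.$$

Thus $-4\le H_j(u)\le2\|u\|_\infty$ for all $j\le J$. Define

$$\Psi_j=q_j+r_j^2H_j(u_j),\qquad\Psi=\max_{j\le J}\Psi_j,\qquad f(x)=\min_p\big\{\Psi(p)+24m\|p-x\|^2\big\}.$$

The function $\Psi$ is $\frac1{2m}$-strongly convex. Its Moreau envelope $f$ therefore has a $48m$-Lipschitz gradient and strong convexity parameter $\mu_0=48m/(1+96m^2)$. The ratio of these constants is at most $100m^2$.

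We need two facts, valid for all signs and ranks. First, for $j<J$,

$$\max_{i>j}\Psi_i\le q_j+r_j^2\Big[\frac{\langle s_j,u_j\rangle}{2m}-\frac14+\frac{1+\|u_j\|_\infty}{64}\Big].\tag{28}$$

This follows from (27) and $u_{j+1}=128(u_j+s_j)$, provided that $\max_{i>j}\Psi_i\le q_{j+1}+2r_{j+1}^2\|u_{j+1}\|_\infty$. The proviso holds for $j=J-1$. Since the bracket in (28) is at most $\|u_j\|_\infty$, it holds for smaller $j$ by backward induction.

Second, for $j\le J$,

$$\|u_j(x)\|_\infty\le4\ \Longrightarrow\ \Psi_i(x)<q_j(x)-4r_j^2\quad\text{for all }i<j.\tag{29}$$

Indeed, the hypothesis gives $\|u_{j-1}+s_{j-1}\|_\infty\le1/32$. Then $H_{j-1}(u_{j-1})\le-62/64$, while (27) gives $q_j-q_{j-1}\ge-\frac{49}{64}r_{j-1}^2$. This proves the claim for $i=j-1$. The other cases follow by induction, because $\|u_{j-1}\|_\infty\le4$ and $\Psi_{j-1}\ge q_{j-1}-4r_{j-1}^2$.

*The resisting oracle.* Given a query $\zeta$ in round $j$, put $\tilde u=u_j(\zeta)$. Among the unranked coordinates, choose $i$ with the largest $|\tilde u_i|$. Give it the next rank, and choose its sign so that $s_{j,i}\tilde u_i=|\tilde u_i|$.

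Let $\tilde H$ be $H_j$ with the inner maximum restricted to the ranked coordinates. Let $\tilde\Psi$ be the maximum of $q_j+r_j^2\tilde H(u_j)$ and the functions $\Psi_0,\dots,\Psi_{j-1}$ of the completed rounds. Let $p$ minimize $\tilde\Psi+24m\|\cdot-\zeta\|^2$, and put $u=u_j(p)$. We claim that, for all later choices,

$$\Psi(p)=\tilde\Psi(p)\qquad\text{and}\qquad\tilde H(u)\ge-1/4.\tag{30}$$

If $\|u\|_\infty\ge4$, then $\tilde H(u)\ge\|u\|_\infty$. This dominates both the unranked terms and the bracket in (28), so (30) holds.

If $\|u\|_\infty<4$, then by (29) the completed rounds are inactive near $p$. The subgradients of $\tilde\Psi$ at $p$ thus have $\ell_\infty$-norm at most $r_j(2/m+2)\le3r_j$. The optimality condition for $p$ gives

$$\|u-\tilde u\|_\infty\le\delta:=\frac1{16m}\le\frac1{32}.$$

So $s_{j,i}u_i\ge-\delta$, and $|u_{i'}|\le s_{j,i}u_i+2\delta$ for every unranked $i'$. The offset of such a coordinate exceeds that of $i$ by at least $1/(8m)=2\delta$. Hence $H_j(u)=\tilde H(u)$.

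Let $T\ge-\delta$ be the maximum of $s_{j,i'}u_{i'}$ over the ranked coordinates. Then $\tilde H(u)\ge T-1/8\ge-1/4$. The bracket in (28) is at most

$$\frac T2+\delta-\frac14+\frac5{64}\le T+\frac{3\delta}2-\frac{11}{64}\le T-\frac18.$$

This proves (30).

Since $\Psi\ge\tilde\Psi$ everywhere, (30) shows that $p$ also attains the minimum that defines $f(\zeta)$. So $f(\zeta)$ and $\nabla f(\zeta)=48m(\zeta-p)$ do not depend on later choices, and the oracle is consistent. After the output, complete the last round arbitrarily.

*The error.* By (29), $\Psi=q_J$ near $c_J$. Thus $x^*=c_J$ and $F^*=b_J$. Every coordinate of $c_J$ is non-zero and has absolute value at most $128/127$. Since $\mu_0\le1/(2m)$, we get $0<\mu_0R^2\le1$.

Applying (30) to the output gives $f(\hat x)\ge b_{J-1}-r_{J-1}^2/4=b_J+r_{J-1}^2/4$. Therefore

$$f(\hat x)-F^*\ge\frac14\,2^{-14k/m}\ge\frac{\mu_0R^2}4\exp\Big(-\frac{200k}{N_\lambda}\Big).\qquad∎$$

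## References

[1] E. Dosti, S. A. Vorobyov, and T. Charalambous, "Estimating sequences with memory for minimizing convex non-smooth composite functions," arXiv:2510.02965, 2025.

[2] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

[3] Y. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, vol. 140, 2013.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[5] M. I. Florea, "Adaptive first-order methods with enhanced worst-case rates," arXiv:2405.07926, 2024.

[6] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, vol. 199, 2023.

[7] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

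[8] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, vol. 68, 2022.

[9] I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov, "Universal restart-free proximal acceleration with upper and lower curvature adaptation," arXiv:2611.41731, 2026.

[10] B. Van Scoy and L. Lessard, "The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions," arXiv:2506.01168, 2025.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288, 2026.

[13] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numer. Math.*, vol. 48, 1986.

[14] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218, 2023.

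[15] R. Jiang and A. Mokhtari, "Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization," in *Proc. NeurIPS*, 2023.

[16] A. Mokhtari and F. Patitucci, "Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse," arXiv:2610.40608, 2026.

[17] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa, "Solving smooth min-min and min-max problems by mixed oracle algorithms," in *Proc. MOTOR*, 2021.

[18] S. Bubeck and Y. T. Lee, "Black-box optimization with a politician," in *Proc. ICML*, 2016.

[19] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, "The method of inscribed ellipsoids," *Soviet Math. Dokl.*, vol. 37, 1988.

[20] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Math. Program.*, vol. 149, 2015.

[21] Z. Allen-Zhu and L. Orecchia, "Linear coupling: An ultimate unification of gradient and mirror descent," in *Proc. ITCS*, 2017.

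[22] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, 2013.

[23] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, vol. 34, 2005.

[24] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, vol. 159, 2016.

[25] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.
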